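# The query complexity of approximate KKT pairs and quasi Pareto solutions in nonsmooth robust interval-valued multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quan, An and Tuyen proved that a nonsmooth robust interval-valued multiobjective problem has a Karush–Kuhn–Tucker (KKT) pair up to any precision $\theta>0$, without a constraint qualification. We determine, up to logarithmic factors, how many evaluations of the data are needed to locate such a pair in each fixed dimension $n\ge2$. The answer is $\theta^{-(n-1)}$, both on $\mathbb R^n$ and on a ball. For almost quasi Pareto solutions it is $\theta^{-n}$ on $\mathbb R^n$ and $\theta^{-n/2}$ on a ball. Thus, on a ball of dimension at least three, the necessary optimality condition is harder to solve than the global problem. We also show that pseudo-quasi generalized convexity lowers the exponent for quasi Pareto solutions on $\mathbb R^n$ by exactly one. The algorithms are deterministic and use only function values. The lower bounds hold for randomized algorithms with any local oracle.

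**Keywords:** approximate KKT conditions, quasi Pareto solutions, robust optimization, generalized convexity, query complexity.

## 1. Introduction

In robust optimization, a decision must satisfy the constraints for every value of an uncertain parameter [1]. The resulting problems are usually nonsmooth, and they need not have exact solutions or satisfy a constraint qualification. Approximate solutions and their optimality conditions have therefore been studied at length; see, e.g., [4, 8, 11].

Loridan [15] observed that a penalty function and the Ekeland variational principle [7] yield approximate KKT points with no constraint qualification, provided that a small infeasibility is accepted. Quan, An and Tuyen [18] developed this approach for robust multiobjective problems with interval-valued objectives. They proved that a KKT pair up to a given precision exists whenever the sum of the objectives is bounded below. Under a generalized convexity assumption, they showed that every such pair gives an almost quasi Pareto solution. These theorems do not say how hard the pair is to find, or whether finding it is easier than solving the problem globally.

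Some limits are known for unconstrained Lipschitz functions. No finite algorithm can guarantee an output with a small subgradient [19], so one asks for an output close to such a point. Kornowski and Shamir [14] proved that this needs $e^{\Omega(n)}$ queries at constant accuracy; see also [13]. For the weaker Goldstein stationarity with tolerance $\varepsilon$, Ding and Yuan [5] gave a deterministic lower bound of order $\varepsilon^{-(n-2)/2}$ and an upper bound of order $\delta^{-1}\varepsilon^{-n-1}$, where $\delta$ is the radius; see also [12]. Constrained Goldstein conditions are studied in [6, 9]. To our knowledge, matching exponents were not known for the solution concepts of [15, 18].

In this paper we find these exponents. Up to a power of $\log(1/\delta)$, the following numbers of queries are necessary and sufficient to get within a small distance $\delta$ of a point of each kind.

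| Target | On $\mathbb R^n$ | On a ball |
|---|---|---|
| KKT point | $\theta^{-(n-1)}$ | $\theta^{-(n-1)}$ |
| Almost quasi Pareto solution | $\theta^{-n}$ | $\theta^{-n/2}$ |

Under the $\theta$-pseudo-quasi generalized convexity of [18], both targets cost $\theta^{-(n-1)}$ on $\mathbb R^n$. Without functional constraints, our algorithm locates a KKT point with about $\theta^{-(n-1)/2}$ queries. A single constraint with no qualification therefore raises the cost to the square of this number.

The upper bounds adapt the trapping method of Bubeck and Mikulincer [2] and Hollender and Zampetakis [10], designed for smooth functions. The main work is the lower bound for KKT points. From [14] we take the idea of hiding a descent channel at a point that no algorithm can query exactly. One channel is not enough here, because every admissible level of constraint violation has its own candidate KKT point. We construct a continuum of channels that merge fast enough to remain hidden together. A lattice construction then removes the KKT points that would appear where the channels branch off.

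Section 2 contains the definitions and the oracle model. The upper bounds are proved in Section 3. Section 4 constructs the hidden channels, and Section 5 derives the lower bounds. Section 6 states what remains open.

## 2. Preliminaries

Throughout, $n\ge 2$. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for an open ball and $\mathbb B$ for the closed unit ball. The symbols $\partial$ and $N(\cdot\,;S)$ denote the limiting subdifferential and normal cone.

For locally Lipschitz functions we use the following facts from [16]: Fermat's rule, the sum rule (an equality when one summand is $C^1$), and the chain rule for $C^1$ diffeomorphisms. We also use that every limiting subgradient is a limit of Fréchet subgradients at nearby points. A Fréchet subgradient $\xi$ of $F$ at $x$ satisfies $\langle\xi,v\rangle\le c$ whenever $F(x+\tau v)\le F(x)+c\tau$ for all small $\tau>0$.

Let $S\subset\mathbb R^n$ be closed. Consider
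$$
LU\text{-}\mathrm{Min}\ \big([f_1^L,f_1^U],\dots,[f_m^L,f_m^U]\big)\quad\text{over}\quad \Omega:=\{x\in S: g_j(x)\le0,\ j=1,\dots,p\}. \tag{RMP}
$$
Here $f_i^L\le f_i^U$ are locally Lipschitz and $g_j(x):=\max_{v\in\mathcal V_j}g_j(x,v)$ with $\mathcal V_j$ compact. Let $\mathcal V_j(x)$ be the set of maximizers. As in [18], we assume:

- near each point, $g_j(x,\cdot)$ is upper semicontinuous and $g_j(\cdot,v)$ is Lipschitz uniformly in $v$;
- the multifunction $\partial_xg_j$ is closed at $(z,v)$ whenever $v\in\mathcal V_j(z)$.

Fix tolerances $\mathcal E=([\epsilon_i^L,\epsilon_i^U])_{i\le m}$ with $0\le\epsilon_i^L\le\epsilon_i^U$, and put
$$
\theta:=\sum_i(\epsilon_i^L+\epsilon_i^U)>0,\qquad \eta:=\sqrt\theta,\qquad \varphi:=\sum_i(f_i^L+f_i^U),
$$
$$
\Omega_{\mathcal E}:=\{x\in S:g_j(x)\le\eta\ \text{ for all } j\}.
$$

**Definition 2.1** (see [18]).

(i) A point $z\in\Omega_{\mathcal E}$ is an *almost $\mathcal E$-quasi Pareto solution* if no $x\in\Omega$ satisfies
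$$
f_i^L(x)\le f_i^L(z)-\tfrac{\epsilon_i^U}{\eta}\|x-z\|,\qquad f_i^U(x)\le f_i^U(z)-\tfrac{\epsilon_i^L}{\eta}\|x-z\|\qquad(i\le m)
$$
with at least one strict inequality.

(ii) A pair $(z,\lambda)\in\Omega_{\mathcal E}\times\mathbb R^p_+$ is a *KKT pair up to $\mathcal E$* if $\lambda_j>0$ exactly when $g_j(z)>0$, and
$$
0\in\sum_i[\partial f_i^L(z)+\partial f_i^U(z)]+\sum_j\lambda_j\,\mathrm{co}\!\!\bigcup_{v\in\mathcal V_j(z)}\!\!\partial_xg_j(z,v)+N(z;S)+\eta\mathbb B. \tag{2.1}
$$
We then call $z$ a *KKT point*.

(iii) The pair $(\varphi,g)$ is *$\theta$-pseudo-quasi generalized convex* at $z\in S$ if the following holds. Given $x\in S$, $\xi\in\sum_i[\partial f_i^L(z)+\partial f_i^U(z)]$, and finitely many $\zeta\in\partial_xg_j(z,v)$ with $v\in\mathcal V_j(z)$, there is $\omega$ in the polar of $N(z;S)$ with $\|\omega\|\le\|x-z\|$ such that
$$
\varphi(x)<\varphi(z)-\eta\|x-z\|\ \Rightarrow\ \langle\xi,\omega\rangle<-\eta\|x-z\|,
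$$
$$
g_j(x,v)\le g_j(z,v)\ \Rightarrow\ \langle\zeta,\omega\rangle\le0 .
$$

In (iii) we allow several subgradients for the same scenario, as the proof of [18, Theorem 3.3] requires.

**Lemma 2.1** (see [18, Lemmas 3.1 and 3.2, Theorem 3.3] and [3]).

(i) *If $z\in\Omega_{\mathcal E}$ and $\varphi(x)\ge\varphi(z)-\eta\|x-z\|$ for all $x\in\Omega$, then $z$ is an almost $\mathcal E$-quasi Pareto solution.*

(ii) *One has $\partial g_j(z)\subset\mathrm{co}\bigcup_{v\in\mathcal V_j(z)}\partial_xg_j(z,v)$.*

(iii) *A KKT point at which $(\varphi,g)$ is $\theta$-pseudo-quasi generalized convex is an almost $\mathcal E$-quasi Pareto solution.*

Let $\mathcal P(S;M,K,\Delta)$ be the class of problems (RMP), each given with a point $x_0\in\Omega$, such that:

- $\varphi$ is $M$-Lipschitz;
- $g=(g_1,\dots,g_p):\mathbb R^n\to\mathbb R^p$ is $K$-Lipschitz;
- $\varphi(x_0)-\inf_S\varphi\le\Delta$.

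An algorithm knows $S$, $x_0$ and all parameters. It makes at most $T$ adaptive queries and returns a point $\hat x$. It *$\delta$-locates* a point of a given kind if some such point lies within distance $\delta$ of $\hat x$. Only queries are counted.

In the upper bounds, a query at $x$ returns $\varphi(x)$ and the worst-case values $g_j(x)$. In the lower bounds, it returns the germs at $x$ of all the functions $f_i^L,f_i^U,g_j(\cdot,v)$, and the algorithm may be randomized.

## 3. Upper bounds

We begin with a finite form of the Ekeland principle. The invariant (3.1), with a slope that grows slightly in each round, comes from [10].

**Lemma 3.1.** *Let $F$ be $L$-Lipschitz with $L\ge\eta$, and let $x_0\in S$ satisfy $F(x_0)-\inf_SF\le\Delta$. Put*
$$k:=\lceil\log_2(2+3\Delta/(\eta\delta))\rceil .$$
*A deterministic algorithm $\delta$-locates a point $z\in S$ with $F(z)\le F(x_0)$ that is*

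(a) *a local minimizer of $F+\eta\|\cdot-z\|$ on $S$, using at most $k(CkL/\eta)^{n-1}$ values of $F$;*

(b) *a global minimizer of $F+\eta\|\cdot-z\|$ on $S$, using at most $k(CkL/\eta)^{n}$ values of $F$.*

*Here $C$ is an absolute constant.*

*Proof.* Put $\alpha_i:=\frac\eta2(1+\frac ik)$ and $r_i:=2^{-i}\cdot 3\Delta/\eta$. For $i=0,\dots,k$ we construct open sets $O_i$ and points $x_i\in S\cap O_i$ with $O_i\subset B(x_i,r_i)$, $F(x_i)\le F(x_0)$, and
$$
F(y)+\alpha_i\|y-x_i\|>F(x_i). \tag{3.1}
$$
In case (a), (3.1) is required for $y\in S\cap\mathrm{bd}\,O_i$. In case (b), it is required for $y\in S\setminus O_i$. Since $\alpha_0r_0>\Delta$, we may take $O_0:=B(x_0,r_0)$.

Given $x_i$ and $O_i$, cover $B(x_i,r_i)$ by at most $17^n$ closed balls of radius $r_i/8$. In case (a), let $\Sigma$ be the union of the spheres of radius $r_i/4$ about their centers. In case (b), let $\Sigma:=\mathbb R^n$.

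Put $s:=\eta r_i/(40kL)$, and evaluate $F$ on a maximal $s$-separated subset $Y$ of $S\cap O_i\cap\Sigma$. Comparison of volumes gives
$$|Y|\le17^n\cdot2n(1+20kL/\eta)^{n-1}\ \text{ in case (a)},\qquad |Y|\le(1+80kL/\eta)^n\ \text{ in case (b)}.$$

Let $x_{i+1}$ minimize $F+\alpha_i\|\cdot-x_i\|$ over $Y\cup\{x_i\}$. Then $F(x_{i+1})\le F(x_i)$. By the triangle inequality,
$$
F(y)+\alpha_i\|y-x_{i+1}\|\ge F(x_{i+1}) \tag{3.2}
$$
for $y\in Y$, and (3.2) holds strictly for every $y$ satisfying (3.1). Choose a center $c$ with $\|c-x_{i+1}\|\le r_i/8$ and set
$$O_{i+1}:=O_i\cap B(c,r_i/4)\subset B(x_{i+1},r_{i+1}).$$

Consider a point $y$ at which (3.1) is required in round $i+1$ but not in round $i$. It lies in $S\cap O_i\cap\Sigma$ and satisfies $\|y-x_{i+1}\|\ge r_i/8$. Applying (3.2) at a point of $Y$ within distance $s$ of $y$ gives
$$
F(y)+\alpha_{i+1}\|y-x_{i+1}\|\ge F(x_{i+1})-2Ls+\frac{\eta}{2k}\cdot\frac{r_i}8>F(x_{i+1}).
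$$
This completes the induction.

Return $x_k$, and let $z$ minimize $F+\eta\|\cdot-x_k\|$ on $S\cap\mathrm{cl}\,O_k$. Since $\alpha_k=\eta$, (3.1) shows that $z\in O_k$. In case (b) it also shows that $z$ is a minimizer on all of $S$. The triangle inequality allows us to replace the center $x_k$ by $z$. Finally, $F(z)\le F(x_k)$ and $\|z-x_k\|\le r_k\le\delta$. ∎

**Theorem 3.1.** *Let $k$ and $C$ be as in Lemma 3.1, and put*
$$\kappa:=\max\{1,\ M/\sqrt\theta+4K\Delta/\theta\}.$$
*On $\mathcal P(S;M,K,\Delta)$, deterministic algorithms achieve the following.*

(i) *A KKT point is $\delta$-located with $k(Ck\kappa)^{n-1}$ queries. If $(\varphi,g)$ is $\theta$-pseudo-quasi generalized convex at every point of $\Omega_{\mathcal E}$, this point is an almost $\mathcal E$-quasi Pareto solution.*

(ii) *A KKT point that is an almost $\mathcal E$-quasi Pareto solution is $\delta$-located with $k(Ck\kappa)^{n}$ queries.*

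(iii) *If $S\subset R\mathbb B$, an almost $\mathcal E$-quasi Pareto solution $z$ with $\varphi(z)\le\inf_\Omega\varphi+M\sqrt\theta/(2K)$ is $\delta$-located with*
$$(1+4KR/\sqrt\theta)^n+k\big(Ck\max\{1,M/\sqrt\theta\}\big)^n$$
*queries.*

*Proof.* For (i) and (ii), let $g^+:=(\max\{g_j,0\})_j$ and apply Lemma 3.1 to
$$
F:=\varphi+2\Delta\min\{1,\|g^+\|/\eta\}^2 .
$$
This is a truncation of the penalty used in [15, 18]. It is $\kappa\eta$-Lipschitz, it is at least $\varphi$, and it equals $\varphi$ on $\Omega$.

From $F(z)\le\varphi(x_0)\le\varphi(z)+\Delta$ we get $\|g^+(z)\|<\eta$. Hence $z\in\Omega_{\mathcal E}$, and $F=\varphi+(2\Delta/\theta)\sum_j(g_j^+)^2$ near $z$. Also $\partial(g_j^+)^2(z)\subset2g_j^+(z)\partial g_j(z)$. Fermat's rule, the sum rule and Lemma 2.1(ii) now give (2.1) with $\lambda_j=4\Delta g_j^+(z)/\theta$. Together with Lemma 2.1(iii), this proves (i).

In case (b) of Lemma 3.1, every $x\in\Omega$ also satisfies
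$$\varphi(x)=F(x)\ge F(z)-\eta\|x-z\|\ge\varphi(z)-\eta\|x-z\|.$$
So (ii) follows from Lemma 2.1(i).

For (iii), query a maximal $\frac{\eta}{2K}$-separated subset of $S$, and retain the points at which $\max_jg_j\le\eta/2$. Let $S'$ consist of the points of $S$ within distance $\frac{\eta}{2K}$ of a retained point. This closed set is known to the algorithm, and $\Omega\subset S'\subset\Omega_{\mathcal E}$. Apply Lemma 3.1(b) to $\varphi$ on $S'$, starting from the best of $x_0$ and the retained points. The starting value is at most $\inf_\Omega\varphi+M\eta/(2K)$, and Lemma 2.1(i) finishes the proof. ∎

**Remark 3.1.** In (i) and (ii), the vector $4\Delta g^+(\hat x)/\theta$ is within $4K\Delta\delta/\theta$ of $\lambda$, so the multiplier is located as well. Without functional constraints, the term $4K\Delta/\theta$ is absent from $\kappa$.

## 4. Hidden channels

Suppose that the objective decreases as a variable $t$ grows, and that the constraint looks like the shallow cone $\sigma(t+\|y\|)$. Each sublevel set of this cone ends at a point of the axis $y=0$, which looks like a KKT point. We open a thin channel at each of these points and lead all the channels to one unknown line.

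### 4.1. Merging channels

Fix $w>0$, $0<\sigma\le1/400$, and $u\in\mathbb R^{n-1}$ with $\|u\|\le1$. For $j\ge1$ and $s\ge0$, put
$$
w_j:=2^{-j}w,\qquad s_j:=w_j\lceil s/w_j\rceil,\qquad a_s(t):=\sup_{j\ge1}\ \min\{2w_j,\ (t-s_j)^+\}.
$$
The channel that starts at $(s,0)$ follows the curve $t\mapsto(t,a_s(t)u)$. On $\mathbb R\times\mathbb R^{n-1}$ define
$$
\Gamma(t,y):=\sigma(t+\|y\|),\qquad W(t,y):=\max\{\|y\|,-t\}-2w,
$$
$$
G_s(t,y):=\sigma\max\{s,\ t-5w\}+\|y-a_s(t)u\|,
$$
$$
H^0:=\max\{W,\Gamma\},\qquad H:=\max\Big\{W,\ \min\big\{\Gamma,\ \inf_{s\ge0}G_s\big\}\Big\}.
$$
Each $a_s$ is $1$-Lipschitz, takes values in $[0,w]$, and vanishes for $t\le s$. Hence $H$ and $H^0$ are $2$-Lipschitz. Note that $H^0$ does not depend on $u$. Finally, put
$$Z:=\{(t,y):t\ge5w,\ \|y-wu\|\le7\sigma w\}.$$

**Lemma 4.1.**

(i) *One has $a_s(t)\ge\min\{w,(t-s)/3\}$, and $a_s(t)=w$ if $t-s\ge3w/2$.*

(ii) *For each $t$ and each $i\ge1$, the set $\{a_s(t):s\ge0\}$ has at most two elements in $(w_i,2w_i]$.*

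(iii) *If $G_s(t,y)<\Gamma(t,y)$, then $\|y-a_s(t)u\|<7\sigma a_s(t)$.*

(iv) *If $c>0$ and $H(t,y)<c$, there is a $1$-Lipschitz map $y(\cdot)$ on $[t,\infty)$ with $y(t)=y$ such that $H(\tau,y(\tau))<c$ up to the first time at which $(\tau,y(\tau))\in Z$.*

*Proof.* (i) We may assume $t>s$. Let $j\ge1$ be the smallest index with $3w_j\le t-s$. Then $t-s_j\ge2w_j$, so $a_s(t)\ge2w_j$. If $j=1$, this number equals $w$. Otherwise it exceeds $(t-s)/3$.

(ii) Suppose $a=a_s(t)\in(w_i,2w_i]$. The supremum is attained at some $j$, and $2w_j\ge a>w_i$ forces $j\le i$. If $a=2w_j$, then $a=2w_i$. Otherwise $a=t-s_j\equiv t\pmod{w_i}$, and this congruence determines $a$.

(iii) Put $a:=a_s(t)$ and $r:=\|y-au\|$. By (i),
$$r<\sigma\min\{t-s,5w\}+\sigma\|y\|\le5\sigma a+\sigma(a+r).$$
Hence $r<7\sigma a$.

(iv) Suppose first that $G_s(t,y)<\min\{c,\Gamma(t,y)\}$ for some $s$. Take
$$y(\tau):=y+(a_s(\tau)-a_s(t))u.$$
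Then $\|y(\tau)-a_s(\tau)u\|$ is constant, and it is less than $7\sigma w$ by (iii). So $G_s$ is constant along the curve until time $\max\{t,s+5w\}$, when the curve is in $Z$ by (i). Moreover $\|y(\tau)\|\le2w$ and $-\tau\le-t$, so $W<c$ throughout.

Otherwise $\Gamma(t,y)<c$. Move $y$ straight to $0$ at unit speed, which keeps $\Gamma$ constant. Stay on the axis until time $s:=\max\{0,t+\|y\|\}$; during this period $\Gamma\le\sigma s<c$. Then take $y(\tau):=a_s(\tau)u$. On this last part $G_s=\sigma s<c$ until time $s+5w$, when the curve is in $Z$. Since $\|y(\tau)\|\le\max\{\|y\|,w\}$, again $W<c$ throughout. ∎

### 4.2. Hiding the axis

A query exactly on the axis would reveal $u$. The next lemma prevents this by a small random change of variables. It plays the role of the random one-dimensional function in [14].

**Lemma 4.2.** *For every integer $T\ge1$ there are $\rho\in(0,w]$ and a random diffeomorphism $\Phi$ of $\mathbb R^{n-1}$, with $\|D\Phi-I\|\le\frac12$ and $\|\Phi(q)-q\|\le w$ everywhere, having the following property. Suppose a deterministic rule chooses $q_1,\dots,q_T$, where $q_i$ depends only on the restrictions of $\Phi$ to the balls $B(q_l,\rho)$, $l<i$. Then, with probability at least $9/10$, one has $\|\Phi(q_i)\|\ge\rho$ for all $i$.*

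*Proof.* Take a smooth function $\chi$ with values in $[0,1]$, supported in $B(0,1)$, equal to $1$ on $B(0,\frac12)$, and with $\|\nabla\chi\|\le3$. Put $r_j:=w(160T)^{-j}$ and $\rho:=r_{T+1}/2$. Let $b_1,\dots,b_T$ be independent, with $b_j$ uniform in $B(0,r_j/8)$. Put $c_j:=b_1+\dots+b_j$, $c_0:=0$, and
$$
\Phi_i(q):=q-\sum_{j\le i}\chi\Big(\frac{q-c_{j-1}}{r_j}\Big)b_j,\qquad\Phi:=\Phi_T .
$$
Since $B(c_j,r_{j+1})\subset B(c_{j-1},r_j/2)$, at most one summand has a nonzero derivative at any point. Thus $\|D\Phi-I\|\le3/8$, and $\Phi$ is a diffeomorphism. Also $\|\Phi(q)-q\|\le w$ and $\Phi(c_T)=0$.

Let $q_i'$ be the $i$th point chosen when the rule is run on $\Phi_{i-1}$. It depends only on $b_1,\dots,b_{i-1}$, so
$$\mathbb P\big(\|q_i'-c_i\|\le2r_{i+1}\big)\le(16r_{i+1}/r_i)^{n-1}\le\frac1{10T}.$$
Suppose that none of these $T$ events occurs. Then $B(q_i',\rho)$ misses $B(c_i,r_{i+1})$, which contains the supports of all summands with $j>i$. Hence $\Phi=\Phi_l$ on $B(q_i',\rho)$ for every $l\ge i$, and induction gives $q_i=q_i'$ for all $i$. Since $c_T\in B(c_i,r_{i+1})$,
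$$\|\Phi(q_i)\|\ge\tfrac12\|q_i-c_T\|\ge\tfrac12r_{i+1}\ge\rho.\qquad∎$$

### 4.3. Removing unwanted KKT points

We cannot use $H$ itself as the constraint, because the convex hull in (2.1) can create KKT points where a channel leaves the cone. We replace the sublevel sets by unions of small cubes and build two staircases on them.

Put $t(x):=(x_1+\dots+x_n)/\sqrt n$. Let $h:\mathbb R^n\to\mathbb R$ be $6n$-Lipschitz for the maximum norm and nonpositive somewhere. Let $\nu\ge64$ be an integer and put $d:=32\eta/\nu$. A *cell* is a cube $d(\mathbf k+[0,1]^n)$ with $\mathbf k\in\mathbb Z^n$. For $l=1,\dots,\nu$, let $A_l$ be the union of the cells that meet $\{h<6ndl\}$. Define
$$
\psi_l:=\mathrm{dist}_\infty(\cdot,A_l),\qquad U:=\sum_{l=1}^\nu\min\{\psi_l,\tfrac d2\},\qquad V:=\sum_{l=1}^\nu\min\{(\psi_l-\tfrac d8)^+,\tfrac d8\}.
$$

**Lemma 4.3.**

(i) *The functions $U$ and $V$ are $1$-Lipschitz, with values in $[0,16\eta]$ and $[0,4\eta]$ respectively. Both vanish where $h\le0$. They equal $16\eta$ and $4\eta$ where $h\ge200n\eta$.*

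(ii) *The germs of $U$ and $V$ at $x$ are determined by the restriction of $h$ to $x+[-2d,2d]^n$.*

(iii) *Let $Z'\subset\mathbb R^n$ be closed. Suppose that whenever $c>0$ and $h(x)<c$, there is an unbounded continuous curve from $x$, nondecreasing in each coordinate, along which $h<c$ until it first meets $Z'$. Let $\mathrm{dist}_\infty(z,Z')>2d$. Then for every $\xi\in\partial(2\sqrt n\,U-t)(z)$ there is a unit vector $v$ with*
$$
\langle\xi,v\rangle\le-1/\sqrt n\qquad\text{and}\qquad\langle\zeta,v\rangle\le0\quad\text{for all }\zeta\in\partial V(z).
$$

*Proof.* A cell touching $A_l$ contains a point where $h<6nd(l+1)$. Hence
$$
A_l+[-d,d]^n\subset A_{l+1}. \tag{4.1}
$$
Given $x$, let $l$ be the smallest index with $\psi_l(x)<d$, if there is one. Near $x$, the earlier terms of $U$ and $V$ take their maximal values, and the later terms vanish by (4.1). So at most the $l$th term varies near $x$, and $U,V$ are $1$-Lipschitz.

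If $h(x)\le0$, then $x\in A_1$. If $\psi_\nu(x)\le d/2$, then $h(x)<6nd\nu+9nd<200n\eta$. This proves (i). Part (ii) holds because only cells within maximum-norm distance $3d/4$ of $x$ affect the germs.

For (iii) we distinguish two cases.

*Case 1: $d/8\le\psi_l(z)\le d/4$ for some $l$.* By (4.1), only the $l$th terms vary near $z$. Let $q_i\in d\mathbb Z$ be nearest to $z_i$, and put $v^0_i:=\mathrm{sign}(q_i-z_i)$.

Let $I_1\times\dots\times I_n$ be a cell of $A_l$ at distance $\psi_l(z)$ from $z$, and let $i$ satisfy $\mathrm{dist}(z_i,I_i)=\psi_l(z)$. Since $0<\psi_l(z)<d/2$, the point of $I_i$ nearest to $z_i$ is $q_i$. Thus $x\mapsto\mathrm{dist}(x_i,I_i)$ is affine near $z$, with derivative $-1$ in the direction $v^0$.

Near $z$, the function $\psi_l$ is a minimum of maxima of these affine functions. Therefore $\psi_l(x+\tau v^0)=\psi_l(x)-\tau$ for $x$ near $z$ and small $\tau>0$. Along $v^0$, the function $V$ does not increase, while $2\sqrt n\,U-t$ decreases at rate at least $\sqrt n\ge\|v^0\|$. Take $v:=v^0/\|v^0\|$.

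*Case 2: there is no such $l$.* Then $V$ is constant near $z$, so $\partial V(z)=\{0\}$. We claim that for each $x$ with $\|x-z\|_\infty<d/4$ there is a coordinate vector $e_i$ such that
$$U(x+\tau e_i)\le U(x)\quad\text{for all small }\tau>0.$$
This is clear if $\psi_l(x)\ge d/2$ for all $l$. Otherwise let $l$ be the smallest index with $\psi_l(x)<d/2$. The earlier terms of $U$ cannot increase, and the later ones vanish near $x$.

Let $Q$ be a cell of $A_l$ nearest to $x$. It is disjoint from $Z'$ and contains a point with $h<6ndl$. The curve from that point leaves $Q$ through one of its upper faces, at a point where $h<6ndl$ still holds. So $Q+de_i\subset A_l$ for some $i$. This gives $\psi_l(x+\tau e_i)\le\psi_l(x)$ for $0\le\tau\le d$, and the claim follows.

Consequently, every Fréchet subgradient of $2\sqrt n\,U-t$ near $z$ has a coordinate at most $-1/\sqrt n$. This property passes to limits, so some $v=e_i$ works for $\xi$. ∎

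## 5. Lower bounds

In this section $M=K=\Delta=1$ and $p\ge1$. The tolerances $\mathcal E$ are arbitrary, with sum $\theta$. We use one constraint $g_1$ that does not depend on the scenario, and set $g_j\equiv-1$ for $j>1$. The standing assumptions of Section 2 then hold.

**Theorem 5.1.** *There is $c=c(n,m)>0$ such that the following holds for $0<\theta\le c$ and every randomized algorithm making at most $c\,\theta^{-(n-1)}$ queries.*

(i) *Let $S$ be any closed set containing $4\mathbb B$, and let $\delta\le c\sqrt\theta$. On some problem in $\mathcal P(S;1,1,1)$, the algorithm $\delta$-locates a KKT point with probability at most $3/10$.*

(ii) *Let $S=\mathbb R^n$ and $\delta\le c/\sqrt\theta$. There is a problem in $\mathcal P(S;1,1,1)$, $\theta$-pseudo-quasi generalized convex at every point, on which the algorithm $\delta$-locates a KKT point or an almost $\mathcal E$-quasi Pareto solution with probability at most $3/10$.*

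*Proof.* We treat both parts together, taking $\theta$ small in terms of $n$ and $m$.

*Step 1: parameters and coordinates.* Put
$$
\mu:=23mn\eta,\qquad \ell:=\frac1{24\mu},\qquad\sigma:=\frac{200n\eta}{\ell},\qquad T:=\Big\lfloor\frac{(9\sigma)^{-(n-1)}}{160}\Big\rfloor .
$$
Then $\sigma$ is a constant multiple of $\theta$. Take $w:=\eta$ in part (i) and $w:=\ell$ in part (ii). It suffices to treat algorithms with $T$ queries and $\delta\le w/(1000\sqrt n)$.

Take $\rho$ and $\Phi$ from Lemma 4.2. Independently, let $u$ be uniform on $\{u\in\mathbb R^{n-1}:\frac12\le\|u\|\le1\}$. A fixed ball of radius $r$ contains $u$ with probability at most $2r^{n-1}$. Fix $\nu\ge 64$ so large that $d=32\eta/\nu$ satisfies
$$
18nd\le\sigma\rho. \tag{5.1}
$$

Choose a linear map $P:\mathbb R^n\to\mathbb R^{n-1}$ such that $x\mapsto(t(x),Px)$ is an isometry. Put
$$
y(x):=\Phi(2\sqrt n\,Px),\qquad\Theta(x):=(t(x),y(x)),\qquad h:=H\circ\Theta .
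$$
The map $\Theta$ is $3\sqrt n$-Lipschitz and its inverse is $1$-Lipschitz. So $h$ is $6n$-Lipschitz for the maximum norm. Also $h(\bar x)\le0$ at the fixed point $\bar x$ given by $t(\bar x)=-w$ and $P\bar x=0$. Let $U,V$ be the staircases of $h$.

Along the preimage of a curve from Lemma 4.1(iv), $t(x)$ grows at unit speed and $Px$ moves at speed at most $1/\sqrt n$. Hence every coordinate of $x$ is nondecreasing. Thus Lemma 4.3(iii) applies with $Z':=\Theta^{-1}(Z)$.

Since $H\ge W$, $\Gamma\ge\sigma t$ and $G_s\ge\sigma(t-5w)$, we also have
$$
h(x)<200n\eta=\sigma\ell\quad\Rightarrow\quad\max\{\|y(x)\|,-t(x)\}<2w+200n\eta,\quad t(x)<5w+\ell . \tag{5.2}
$$

*Step 2: folding into a ball.* In part (ii), let $D:=\mathbb R^n$, $\Psi:=\mathrm{id}$ and $\tilde t:=t$.

In part (i), the region (5.2) is a long thin tube, which we wind into a spiral. Let
$$D:=\{x:|t(x)|<2\ell,\ \|Px\|<6\mu\}.$$
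Because $\|Px\|\le(\|y(x)\|+w)/(2\sqrt n)$, the set $\{h<200n\eta\}$ lies in a compact subset of $D$. Write $t=t(x)$ and $Px=(x_1',\dots,x_{n-1}')$, and define on $D$
$$
\varrho:=2+6\mu t+x_1'\in(1,3),\qquad \Psi(x):=(\varrho\cos t,\ \varrho\sin t,\ x_2',\dots,x_{n-1}').
$$
In the radial and angular directions, the derivatives of $\Psi$ with respect to $t$ and $x_1'$ are $(6\mu,\varrho)$ and $(1,0)$. Hence $\|D\Psi\|\le4$ and $\|(D\Psi)^{-1}\|\le2$.

Consider two points of $D$ whose $t$-values differ by $\tau\ge0$ and whose images are at distance $r$.

- If $\tau\le\pi$, then $r\ge2\sin(\tau/2)\ge2\tau/\pi$.
- If $\tau>\pi$, comparing the radii gives $r\ge6\mu(\tau-2)\ge2\mu\tau$.

In both cases $\tau\le r/(2\mu)$. It follows that the values of $P$ at the two points differ by at most $5r$. Thus $\Psi$ is a diffeomorphism onto an open subset of $4\mathbb B$, and $P\circ\Psi^{-1}$ is $5$-Lipschitz. Extend $t\circ\Psi^{-1}$ to a $\frac1{2\mu}$-Lipschitz function $\tilde t:\mathbb R^n\to[-2\ell,2\ell]$.

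In both parts, $D$, $\Psi$ and $\tilde t$ do not depend on $(\Phi,u)$.

*Step 3: the problem.* Let $\tilde U:=U\circ\Psi^{-1}$ and $\tilde V:=V\circ\Psi^{-1}$ on $\Psi(D)$, and extend them by the constants $16\eta$ and $4\eta$. These functions are $2$-Lipschitz, and they are constant near each point outside $\Psi(D)$. Put
$$
x_0:=\Psi(\bar x),\qquad g_1:=\tfrac12\tilde V,\qquad\varphi:=\mu\max\{2\sqrt n\,\tilde U-\tilde t,\ -4\ell\}.
$$
Let all the endpoint functions $f_i^L,f_i^U$ equal $-\mu\tilde t/(2m)$, except that
$$
f_1^U:=-\frac{\mu\tilde t}{2m}+(\varphi+\mu\tilde t\,).
$$
Their sum is $\varphi$, and $f_1^U\ge f_1^L$ because $\varphi+\mu\tilde t\ge0$. On $\Psi(D)$ the function $\tilde t$ is smooth, so the first sum in (2.1) equals $\partial\varphi(z)$ there.

The functions $\varphi$ and $g_1$ are $1$-Lipschitz, $g_1(x_0)=0$, and $\varphi(x_0)-\inf\varphi\le5\mu\ell<1$. Hence the problem belongs to $\mathcal P(S;1,1,1)$. The same is true of the *reference problem*, built in the same way from $H^0$ instead of $H$.

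*Step 4: the position of the solutions.* Call $z$ a *target* if it is a KKT point or, in part (ii), an almost $\mathcal E$-quasi Pareto solution. Every $z\in\Omega_{\mathcal E}$ has $\tilde V(z)<4\eta$, so $z=\Psi(x)$ with $h(x)<\sigma\ell$. We claim that every target satisfies
$$
\|y(x)-wu\|\le8\sigma w. \tag{5.3}
$$

Suppose that $z=\Psi(x)$ satisfies $\varphi(z)>-4\mu\ell$ and $\mathrm{dist}_\infty(x,Z')>2d$. Apply Lemma 4.3(iii) and transport the direction by $D\Psi(x)$. For each $\xi\in\partial\varphi(z)$ this gives a unit vector $v$ with
$$
\langle\xi,v\rangle\le-\frac{\mu}{4\sqrt n}<-\eta,\qquad\langle\zeta,v\rangle\le0\quad\text{for all }\zeta\in\mathrm{co}\,\partial g_1(z). \tag{5.4}
$$
Since $z$ is interior to $S$, inclusion (2.1) then fails for every multiplier.

In part (i), $\varphi>-4\mu\ell$ everywhere. So a KKT point has $\mathrm{dist}_\infty(x,Z')\le2d$. This gives $\|y(x)-wu\|\le7\sigma w+6nd$, and (5.3) follows from (5.1).

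In part (ii), suppose that $\varphi(z)>-4\mu\ell$. Then $t(z)<4\ell+32\sqrt n\,\eta<\frac92\ell$, whereas $t\ge5\ell$ on $Z'$. So (5.4) holds at $z$, and Definition 2.1(iii) is satisfied for any comparison point $x'$ by $\omega:=\|x'-z\|v$. Every other point $z$ minimizes $\varphi$ on $\mathbb R^n$, and there $\omega:=0$ works. The problem is therefore $\theta$-pseudo-quasi generalized convex everywhere. By Lemma 2.1(iii), every target is an almost $\mathcal E$-quasi Pareto solution.

Now let $x^*:=\Theta^{-1}(4\ell,wu)$. Since $G_0(4\ell,wu)=0$, we have $h(x^*)\le0$. So $x^*\in\Omega$ and $\varphi(x^*)+\mu t(x^*)=0$. If $z\in\Omega_{\mathcal E}$ and $t(z)<3\ell$, then (5.2) gives $\|x^*-z\|\le11\ell$. Each endpoint function is smaller at $x^*$ than at $z$ by at least
$$\frac{\mu\ell}{2m}>11\eta\ell\ge\eta\|x^*-z\|.$$
As $\epsilon_i^L,\epsilon_i^U\le\eta^2$, such a point $z$ is not a target.

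Thus every target has $t(z)\ge3\ell$, and hence $\Gamma(\Theta(z))\ge3\sigma\ell$. Since $h(z)<\sigma\ell$, there is $s$ with $G_s(\Theta(z))<\sigma\ell$. Then $s<\ell$, so $a_s(t(z))=w$ by Lemma 4.1(i). Lemma 4.1(iii) now gives (5.3).

*Step 5: the algorithm does not find $u$.* Fix the random seed of the algorithm. Answers to queries outside $\Psi(D)$ are known in advance, so we may assume that all $T$ queries lie in $\Psi(D)$.

Run the algorithm on the reference problem. Its queries $\Psi(x^1),\dots,\Psi(x^T)$ and its output $\hat x$ depend only on $\Phi$. Write $\Theta(x^i)=(t_i,y_i)$. By Lemma 4.3(ii) and (5.1), the $i$th answer depends only on the restriction of $\Phi$ to $B(2\sqrt n\,Px^i,\rho)$. By Lemma 4.2, with probability at least $9/10$,
$$\|y_i\|\ge\rho\quad\text{for all } i.$$
Fix such a $\Phi$.

The run on the true problem is identical to the reference run unless, for some $i$, we have $H\ne H^0$ at a point $(t,y)$ within distance $6nd$ of $(t_i,y_i)$. In that event, Lemma 4.1(iii) gives an $s$ with $\|y-a_s(t)u\|<7\sigma a_s(t)$. Put $a:=a_s(t_i)$. Since $a_s$ is $1$-Lipschitz,
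$$
\|y_i-au\|\le7\sigma a+18nd\le7\sigma a+\sigma\|y_i\|.
$$
Because $\frac12\le\|u\|\le1$, it follows that
$$\tfrac12\|y_i\|\le a\le4\|y_i\|\qquad\text{and}\qquad\|u-y_i/a\|\le9\sigma.$$
By Lemma 4.1(ii), there are at most eight possible values of $a$, and they do not depend on $u$. So the two runs differ with probability at most
$$16T(9\sigma)^{n-1}\le1/10.$$

Suppose that the runs coincide and that a target lies within distance $\delta$ of $\hat x$. The map $y\circ\Psi^{-1}$ is $15\sqrt n$-Lipschitz. By (5.3), $u$ then lies in a ball determined by $\Phi$, of radius
$$8\sigma+30\sqrt n\,\delta/w\le1/20.$$
This has probability at most $1/10$.

For every seed, the success probability over $(\Phi,u)$ is therefore at most $3/10$. Averaging over the seed gives one problem on which the algorithm succeeds with probability at most $3/10$. ∎

The remaining lower bounds follow from the classical argument of hiding a small ball; compare [17].

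**Theorem 5.2.** *There is $c=c(n,m)>0$ such that the following holds for $0<\theta,\delta\le c$. Suppose that a randomized algorithm $\delta$-locates an almost $\mathcal E$-quasi Pareto solution with probability at least $1/2$ on every problem in $\mathcal P(S;1,1,1)$. Then it needs at least $c\,\theta^{-n}$ queries if $S=\mathbb R^n$, and at least $c\,\theta^{-n/2}$ queries if $S\supset4\mathbb B$.*

*Proof.* Let $\mu$ be as above. Put $R:=1/(4\mu)$ in the first case and $R:=1$ in the second. Take the origin as starting point, and let $u$ be uniform in $B(3Re_1,R)$. Define
$$
f_i^L(x)=f_i^U(x):=-\frac{\mu}{2m}\min\{x_1,4R\},\qquad g_1(x):=\min\{\|x\|,\ \|x-u\|,\ 2\eta\}.
$$
For small $\theta$ this problem is in the class, and $\Omega=\{0,u\}$. Every point of $\Omega_{\mathcal E}$ is within distance $\eta$ of $0$ or of $u$.

If $\|z\|\le\eta$, each endpoint function is smaller at $u$ than at $z$ by at least
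$$\mu R/(2m)>5\eta R\ge\eta\|u-z\|.$$
So every almost $\mathcal E$-quasi Pareto solution is within distance $\eta$ of $u$.

A query farther than $2\eta$ from $u$ receives the same answer as for the constraint $\min\{\|x\|,2\eta\}$. Hence $T$ queries succeed with probability at most
$$T(2\eta/R)^n+((\delta+\eta)/R)^n .$$
The second term is at most $1/4$ for small $c$, so $T\ge\frac14(R/(2\eta))^n$. ∎

Theorems 3.1, 5.1 and 5.2 give the results announced in the introduction.

**Corollary 5.1.** *Fix $n\ge2$ and $m,p\ge1$. Let $S$ be $\mathbb R^n$ or a compact set containing $4\mathbb B$. There are $c,C>0$, depending only on $n$, $m$ and $S$, with the following property. For $0<\theta\le c$ and $0<\delta\le c\sqrt\theta$, the number of queries needed on $\mathcal P(S;1,1,1)$ to $\delta$-locate a point of the stated kind lies between*
$$c\,\theta^{-e}\qquad\text{and}\qquad C\,\theta^{-e}\log^{n+1}(1/\delta),$$
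*where:*

(i) *$e=n-1$ for KKT points, with either choice of $S$;*

(ii) *$e=n$ for almost $\mathcal E$-quasi Pareto solutions when $S=\mathbb R^n$;*

(iii) *$e=n/2$ for almost $\mathcal E$-quasi Pareto solutions when $S$ is compact;*

(iv) *$e=n-1$ for either kind of point when $S=\mathbb R^n$ and $(\varphi,g)$ is $\theta$-pseudo-quasi generalized convex everywhere.*

*This holds both for deterministic algorithms and for randomized algorithms with success probability at least $1/2$.*

**Example 5.1.** Let $n=6$, $S=4\mathbb B$ and $\delta=\theta$. Ignoring logarithms, $\theta^{-3}$ queries locate an almost $\mathcal E$-quasi Pareto solution whose value $\varphi$ exceeds the global optimum by at most $\sqrt\theta/2$. Locating any KKT point, with no requirement on its value, takes $\theta^{-5}$ queries in the worst case.

## 6. Conclusions

We have determined the exponents governing the cost of the approximate KKT pairs and almost quasi Pareto solutions of [18]. Without a constraint qualification, the truncated quadratic penalty combined with trapping is optimal for KKT points up to logarithmic factors. On compact sets in dimension $n\ge3$, these points can be more expensive than global approximate solutions. On $\mathbb R^n$, the $\theta$-pseudo-quasi generalized convexity lowers the cost of a quasi Pareto solution by a factor $\theta^{-1}$, up to logarithms.

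Three questions are not settled here.

1. We do not know the exact power of $\log(1/\delta)$.
2. Theorem 5.1 uses the limiting subdifferential of the objectives, as in (2.1). With the Clarke subdifferential the upper bounds remain valid, but the KKT exponent may be smaller.
3. Our lower bounds do not cover the stronger generalized convexity assumed in the duality theorems of [18].
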